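# Nondegenerate Critical Points of Generically Tilted $C^2$ Functions on Hilbert Space without the Palais–Smale Condition

Claude

*Autonomous unpublished manuscript*

Let $f$ be a $C^2$ function with mountain pass geometry on a real Hilbert space. We prove that, for an open dense set of small vectors $p$, the function $f-\langle p,\cdot\rangle$ has a nondegenerate critical point of Morse index at most one, with value between the bounds given by the geometry. No Palais–Smale, Fredholm or weak semi-continuity hypothesis is made. For any $C^2$ function that is affine on no line, we also prove cumulative weak Morse inequalities for generic $p$. The Betti numbers in them count the classes that survive small perturbations of linear growth. The proofs rest on a variational principle using bump functions, which yields a strict second-order optimality condition at saddle points.

## 1. INTRODUCTION

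Let $X$ be a real Hilbert space, of any dimension, and let $f\in C^2(X)$. For $p\in X$, the *tilted function* is

$$f_p(x)=f(x)-\langle p,x\rangle .$$

Its critical points are the solutions of $\nabla f(x)=p$. Such a point is *nondegenerate* if $\nabla^2f(x)$ has a bounded inverse. Its *index* is the dimension of the negative spectral subspace of $\nabla^2f(x)$. Nondegeneracy with index zero is the classical second-order sufficient condition for a local minimum.

In minimization, a small perturbation can replace compactness. This is the content of the smooth variational principles [4, 7, 16], and under a growth condition a generic tilt suffices [8, 20]. Chou, Li, Ng and Shi [6] derived first- and second-order optimality conditions in this way. They lower the function by a bump, which confines the minimum point of a further perturbation to the support of the bump. We ask what this device gives for saddle points.

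The mountain pass theorem [1] requires the Palais–Smale condition, and fails without it even in the plane [5]. In the absence of that condition, Fang and Ghoussoub [9, 10] found almost critical points with approximate index bounds, assuming Hölder continuous first and second derivatives. Borthwick, Chang, Jeanjean and Soave [3] obtained bounded sequences of this kind on a constraint. Varying a parameter gives bounded Palais–Smale sequences [13], and gives critical points when the nonlinear part of the gradient is compact [17]. Nondegeneracy is usually obtained from a Fredholm hypothesis [18, 19], since Sard's theorem fails in Hilbert space [14]. For particular elliptic equations, the effect of a forcing term is studied in [2, 21].

We show that none of these hypotheses is needed in the mountain pass theorem once a closed nowhere dense set of tilts is discarded. The argument has three steps.

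1. Repeated subdivision of a bump isolates one point at which the topology of a sublevel set changes.
2. We apply this to $f$ minus a strictly convex function. At the resulting point, $\nabla^2f$ is uniformly positive on a subspace of finite codimension, so the Fredholm property holds there automatically.
3. A Hilbert space version of a lemma of Hartman and Nirenberg [11] shows that persistent degeneracy forces $f$ to be affine on a whole line. Mountain pass geometry excludes the lines so obtained.

## 2. OPTIMALITY CONDITIONS AND GENERIC TILTS

Throughout, $f\in C^2(X)$ and $a<b$ are fixed, and

$$g(x)=\sqrt{1+\|x\|^2}.$$

Let $M_j(p)\in\{0,1,\dots,\infty\}$ be the number of nondegenerate critical points $x$ of $f_p$ that have index $j$ and satisfy $a<f_p(x)<b$. By the inverse function theorem, $M_j$ is lower semi-continuous.

For a bounded self-adjoint operator $T$, put

$$\lambda_j(T)=\inf_{\dim W=j}\ \max_{v\in W,\ \|v\|=1}\langle Tv,v\rangle ,$$

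with $\lambda_0=-\infty$, and $\lambda_j=+\infty$ if $j>\dim X$. By the spectral theorem, the following are equivalent:

- $\lambda_{d+1}(T)>0$;
- $T$ is uniformly positive on a closed subspace of codimension at most $d$;
- $T$ is invertible on $(\ker T)^\perp$, and its index and nullity add up to at most $d$.

Homology is singular homology over a fixed field; see [12] for the standard facts used. The *stable Betti number* $\mathfrak b_d(f)$ is the supremum over $\mu>0$ of the rank of

$$H_d(\{f<b\},\{f<a\})\longrightarrow H_d(\{f-\mu g<b\},\{f-\mu g<a\}). \tag{1}$$

Suppose $\{f-\mu g<b\}$ is bounded for some $\mu>0$. Then $\mathfrak b_d(f)$ counts the classes that survive a small increase of $a$ and $b$. If moreover $a$ and $b$ are regular values at which the Palais–Smale condition holds, it is the ordinary Betti number of the pair.

We say that $f$ has *mountain pass geometry* if there are $e_0,e_1\in X$ and $0<\rho<\|e_1-e_0\|$ such that

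$$\max\{f(e_0),f(e_1)\}<a<\inf_{\|x-e_0\|=\rho}f(x), \tag{2}$$

and $e_0,e_1$ are joined by a path in $\{f<b\}$. This property persists under small tilts. It implies $\mathfrak b_1(f)\ge1$, because $\{f-\mu g<a\}$ misses the sphere in (2) for small $\mu$.

Our first result is the optimality condition behind the others.

**Theorem 2.1** (Necessary Condition Theorem). *If $\mathfrak b_d(f)\ge1$, then for every $\varepsilon>0$ there are $p$ with $\|p\|<\varepsilon$ and a critical point $x$ of $f_p$ such that*

$$a<f_p(x)<b,\qquad \lambda_d(\nabla^2f(x))\le\varepsilon,\qquad \lambda_{d+1}(\nabla^2f(x))>0 .$$

The strictness of the last inequality is essential below. The corresponding conclusion in [3, 9, 10] has the form $\lambda_{d+1}\ge-\varepsilon$.

The next theorem is the principal result.

**Theorem 2.2** (Generic Mountain Pass Theorem). *Let $\Omega$ be the open set of all $p$ for which $f_p$ has mountain pass geometry. For every integer $N\ge1$, the set*

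$$\{p\in\Omega:\ M_1(p)\ge1\ \text{ or }\ M_0(p)\ge N\}$$

*is open and dense in $\Omega$. In particular, for $p$ in an open dense subset of $\Omega$, the equation $\nabla f(x)=p$ has a nondegenerate solution of index at most one with $a<f_p(x)<b$.*

For general homology classes we need one further hypothesis. It holds, for example, if $|f|$ grows faster than linearly along every line.

**Theorem 2.3** (Counting Theorem). *Let $d\ge0$ and $k,N\ge1$ be integers. Let $\Omega\subset X$ be an open set such that, for every $p\in\Omega$,*

(i) *$\mathfrak b_d(f_p)\ge k$;*

(ii) *$\{a<f_p<b\}$ contains no line consisting of critical points of $f_p$.*

*Then the set*

$$\{p\in\Omega:\ M_d(p)\ge k\ \text{ or }\ M_0(p)+\dots+M_{d-1}(p)\ge N\}$$

*is open and dense in $\Omega$.*

**Corollary 2.1.** *Suppose that $f$ is affine on no line. There is a dense $G_\delta$ set of $p\in X$ such that, for every $d$, either $M_d(p)\ge\mathfrak b_d(f_p)$ or $M_j(p)=\infty$ for some $j<d$. For these $p$,*

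$$\sum_{j\le d}M_j(p)\ \ge\ \sum_{j\le d}\mathfrak b_j(f_p),\qquad d=0,1,\dots .$$

*Remark 2.1.* Exceptional tilts do occur. The function $s^2+(1-s)^3t^2$ has mountain pass geometry on $\mathbb R^2$ for suitable $a,b$, and its only critical point is the origin [5].

Theorem 2.2 also fails in general Banach spaces, even if nondegeneracy is not requested. On $c_0$, the $C^2$ function

$$f(x)=\sum_n(|x_n|-1)_+^3-(|x_1|-2)_+^4$$

vanishes at $0$, is at least $1$ on the sphere of radius $2$, and tends to $-\infty$ along the first axis. Each derivative $f'(x)$ is finitely supported, so the range of $f'$ is meagre in $\ell_1$.

*Remark 2.2.* Let $\mathcal D\subset\mathbb R^n$, $n\ge3$, be any open set, and let $2<q\le 2n/(n-2)$. Let $c\in L^\infty(\mathcal D)$ be positive on a set of positive measure. Theorem 2.2 applies on $H^1_0(\mathcal D)$ to

$$-\Delta u+u=c(x)|u|^{q-2}u+p .$$

For an open dense set of small $p\in H^{-1}(\mathcal D)$, it gives a nondegenerate solution whose energy exceeds a fixed positive constant. The power may be replaced by any nonlinearity for which the energy is $C^2$ and satisfies (2).

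*Remark 2.3.* The theorems place the critical value in $(a,b)$; they do not identify it with a min-max value. We do not know whether hypothesis (ii) of Theorem 2.3, or the alternative involving points of lower index, can be removed.

## 3. A VARIATIONAL PRINCIPLE BY SUBDIVISION OF BUMP FUNCTIONS

Put $\|u\|_*=\sup|u|+\sup\|\nabla u\|+\sup\|\nabla^2u\|$, so that $\|uv\|_*\le2\|u\|_*\|v\|_*$. Let $\mathcal B$ be the set of nonnegative $u\in C^2(X)$ with bounded support and $\|u\|_*<\infty$. We consider sets $\mathcal P$ of continuous real functions on $X$ with the following property:

**(C)** For each $v\in\mathcal P$ there are a compact set $C$ and $\eta>0$ such that every continuous $v'$ with $v'\ge v-\eta$ on $C$ belongs to $\mathcal P$.

**Theorem 3.1.** *Let $\mathcal P$ satisfy* (C)*. Suppose that $0\notin\mathcal P$ and $\beta\in\mathcal B\cap\mathcal P$, and let $\theta>0$. Then there are $\tau\in[0,1]$, $u\in\mathcal B$ and $\bar x\in\operatorname{supp}\beta$ such that*

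(i) *$\|u\|_*<\theta$ and $\operatorname{supp}u\subset\operatorname{supp}\beta$;*

(ii) *$\tau\beta+u\notin\mathcal P$;*

(iii) *$\tau\beta+u+h\in\mathcal P$ for every continuous $h\ge0$ with $h(\bar x)>0$.*

*Proof.* Call $(v,\gamma)$ a *switch* if $v$ is continuous, $\gamma\in\mathcal B$, $v\notin\mathcal P$ and $v+\gamma\in\mathcal P$. If $(v,\gamma)$ is a switch and $\gamma=\gamma_1+\dots+\gamma_l$ with $\gamma_i\in\mathcal B$, then $(v+\gamma_1+\dots+\gamma_{i-1},\gamma_i)$ is a switch for some $i$. We call this *splitting*.

We claim that, for any switch $(v,\gamma)$ and any $r,\delta>0$, there is a switch $(v+t\gamma+u',\gamma')$ with $t\in[0,1]$, $u'\in\mathcal B$ and

$$t\gamma+u'+\gamma'\le\gamma,\qquad \|u'\|_*+\|\gamma'\|_*<\delta,\qquad \operatorname{diam}\operatorname{supp}\gamma'\le5r. \tag{3}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For an orthogonal projection $P$, put

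$$\chi_P(x)=\varphi(\|x-Px\|^2/r^2).$$

Then $\|\chi_P\|_*\le c_r$, with $c_r$ independent of $P$. Choose $m$ with $2c_r\|\gamma\|_*/m<\delta/2$. Splitting $\gamma$ into $m$ equal parts gives a switch $(v+t\gamma,\gamma/m)$ with $t\le1-1/m$.

Let $C$ be the compact set that (C) assigns to $v+t\gamma+\gamma/m$. Choose $P$ of finite rank with $\|x-Px\|\le r$ on $C$. The function $\omega=\chi_P\gamma/m$ equals $\gamma/m$ on $C$. Hence $(v+t\gamma,\omega)$ is a switch, and $\|\omega\|_*<\delta/2$.

The set $P(\operatorname{supp}\omega)$ is bounded in the finite-dimensional space $PX$. Choose nonnegative $\zeta_1,\dots,\zeta_l\in C_c^\infty(PX)$ whose sum is $1$ on this set and whose supports have diameter at most $r$. The functions $\omega_i=\omega\cdot(\zeta_i\circ P)$ add up to $\omega$, and their supports have diameter at most $5r$. Split $\omega$ into the list $\omega_1/n,\dots,\omega_l/n$ repeated $n$ times. We obtain a switch with

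$$u'=\frac jn\,\omega+\frac1n(\omega_1+\dots+\omega_{i-1}),\qquad \gamma'=\frac1n\,\omega_i$$

for some $i$ and some $0\le j<n$. Since $\|u'\|_*+\|\gamma'\|_*\le\|\omega\|_*+n^{-1}\sum_i\|\omega_i\|_*$, the claim follows for large $n$.

Start from $(v_0,\gamma_0)=(0,\beta)$, and apply the claim at step $n\ge 0$ with $r=2^{-n}$ and $\delta=2^{-n-2}\theta$. This gives switches $(v_{n+1},\gamma_{n+1})$ with $v_{n+1}=v_n+t_n\gamma_n+u_n'$. Put

$$\tau=t_0,\qquad u=\sum_{n\ge0}u_n'+\sum_{n\ge1}t_n\gamma_n .$$

Then (i) follows from (3), and $v_n$ increases uniformly to $\tau\beta+u$. As no $v_n$ belongs to $\mathcal P$, property (C) gives (ii).

The supports of the $\gamma_n$ are nonempty, closed and nested, and their diameters tend to zero. Let $\bar x$ be their common point. If $h$ is as in (iii), then $\gamma_n\le h$ for large $n$, because $\sup\gamma_n\to0$. Thus $\tau\beta+u+h\ge v_n+\gamma_n$, and (C) gives (iii). ∎

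*Remark 3.1.* Let $F$ be lower semi-continuous and take $\mathcal P=\{v:\inf(F-v)<a\}$. Then (ii) and (iii) say that $F-\tau\beta-u$ attains its minimum $a$ at $\bar x$. In this case Theorem 3.1 is a localized smooth variational principle of the kind found in [7] and [6, Theorem 3.3].

We now apply Theorem 3.1 to homology classes. Let $d\ge0$, $k\ge1$ and $\varepsilon>0$. Suppose that $U_0\subset U\subset X$ and $\mu_0>0$ satisfy

$$\{f-\mu_0g<b\}\subset U,\qquad \{f-\mu_0g<a\}\subset U_0, \tag{4}$$

and that

$$H_d(\{f<b\},\{f<a\})\to H_d(U,U_0)\quad\text{has rank at least }k. \tag{5}$$

Choose relative cycles $z_1,\dots,z_k$ with independent images. Their supports are compact. Make the following choices in order.

- Take $a<a'<b'<b$ with $a'\le a+\mu_0/2$ and $f<b'$ on these supports.
- Take $0<\mu<\min\{\mu_0/2,\ \varepsilon/4,\ (b-b')/2\}$.
- Put $\beta=(b'-a')(1-g/R)_+^3\in\mathcal B$, with $R>1$ so large that $6(b'-a')/R<\mu$ and $f-\beta<a'$ on the supports.
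- Take $\theta>0$ with $\theta<\frac\mu4(2R)^{-3}$ and $(1+2R)\theta<\min\{a'-a,\ (b-b')/2\}$.

Let $\mathcal W$ be the set of functions

$$w=\mu g+\tau\beta+u,\qquad 0\le\tau\le1,\quad u\in\mathcal B,\quad \|u\|_*<\theta,\quad \operatorname{supp}u\subset\{g\le2R\}.$$

**Lemma 3.1.** *For all $w\in\mathcal W$ and $x\in X$,*

$$\|\nabla w(x)\|<\varepsilon,\qquad \tfrac\mu4\,g(x)^{-3}I\le\nabla^2w(x)\le\varepsilon I, \tag{6}$$

$$a<a'+w(x)-\langle\nabla w(x),x\rangle<b. \tag{7}$$

*Proof.* We have $w=\psi\circ g+u$, where $\psi(t)=\mu t+\tau(b'-a')(1-t/R)_+^3$. For $t\ge0$,

$$\mu/2\le\psi'(t)\le\mu,\qquad 0\le\psi''(t)\le\mu,\qquad 0\le\psi(t)-t\psi'(t)\le b'-a' .$$

Also $\nabla g(x)=x/g(x)$ and $g^{-3}I\le\nabla^2g\le I$. With the choice of $\theta$, these bounds give (6). Next,

$$\psi(g)-\langle\nabla(\psi\circ g),x\rangle=\psi(g)-g\psi'(g)+\psi'(g)/g\in[0,\ b'-a'+\mu].$$

Since $|u(x)-\langle\nabla u(x),x\rangle|\le(1+2R)\theta$, we get (7). ∎

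Put

$$L=\{f-\mu g<a\},\qquad G=\{a<f-\mu g<b\}.$$

By (4), $L\subset U_0$ and $G\subset U\setminus L$. Call a $d$-chain *admissible* if it lies in $U$ and its boundary lies in $L$. For continuous $w$, let $V(w)$ be the subspace of $H_d(U,U_0)$ formed by the classes of admissible chains lying in $\{f-w<a'\}$. This subspace increases with $w$. Moreover,

$$V(\mu g)=0,\qquad \dim V(\mu g+\beta)\ge k. \tag{8}$$

The first relation holds because $\{f-\mu g<a'\}\subset U_0$. The second is witnessed by $z_1,\dots,z_k$.

Given an orthogonal decomposition $X=Z\oplus Y$, a *box* centred at $x$ is a set $Q=x+Q_Z+Q_Y$, where $Q_Z$ and $Q_Y$ are open balls about $0$ in $Z$ and $Y$.

**Lemma 3.2.** *Let $w\in\mathcal W$ and $\Phi=f-w$. Let $Q\subset G$ be a box centred at $x$ on which $\Phi$ is convex in the $Y$ variable. Let $h\ge0$ be continuous and vanish outside $Q$.*

(i) *If $\dim Z<d$, then $V(w+h)=V(w)$.*

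(ii) *Suppose that $\dim Z=d$, $\Phi(x)=a'$, $\nabla\Phi(x)=0$, and $\Phi$ is strictly concave in the $Z$ variable on $Q$. Then $V(w)$ has codimension at most one in $V(w+h)$.*

*Proof.* Put $S=\{\Phi<a'\}$. A class in $V(w+h)$ has an admissible representative $z$ in $S\cup Q$. After subdivision, $z=z'+z''$ with $z'$ in $Q$ and $z''$ in $S\cap U$. The boundary of $z$ misses $Q$, so it lies in $S$. Therefore $z'$ is a relative cycle of $(Q,S\cap Q)$.

If this relative cycle is null-homologous, then $z'$ differs from a chain in $S\cap Q$ by a boundary in $Q$. The class of $z$ then belongs to $V(w)$. Applying this to linear combinations, we obtain

$$\dim\big(V(w+h)/V(w)\big)\le\dim H_d(Q,S\cap Q). \tag{9}$$

Let $S_Z\subset Q_Z$ be the projection of $(S\cap Q)-x$ to $Z$. The set $S\cap Q$ is open and has convex fibres over the open set $S_Z$. A partition of unity gives a continuous section, and $S\cap Q$ deforms linearly onto that section. Hence $H_d(Q,S\cap Q)\cong H_d(Q_Z,S_Z)$.

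In case (i) this group vanishes, since an open subset of $\mathbb R^j$ has no reduced homology in degrees at least $j$.

In case (ii), $\Phi\ge a'$ on $x+Q_Y$, while $\Phi(x+\zeta)<a'$ for $0\ne\zeta\in Q_Z$. Thus $S_Z=Q_Z\setminus\{0\}$, and the group has dimension one. ∎

**Theorem 3.2.** *Let $1\le j\le k$, and let $w_0\in\mathcal W$ satisfy $\dim V(w_0)<j$. There are $w\in\mathcal W$ with $w\ge w_0$ and $\bar x\in G$ with $g(\bar x)\le R$ such that, for $\Phi=f-w$,*

(i) *$\dim V(w)<j\le\dim V(w+h)$ for every continuous $h\ge0$ with $h(\bar x)>0$;*

(ii) *$\Phi(\bar x)=a'$ and $\nabla\Phi(\bar x)=0$;*

(iii) *$\lambda_d(\nabla^2\Phi(\bar x))\le0\le\lambda_{d+1}(\nabla^2\Phi(\bar x))$.*

*Proof.* Write $w_0=\mu g+\tau_0\beta+u_0$, and let

$$\mathcal P=\{v:\dim V(w_0+v)\ge j\}.$$

Property (C) holds because chains have compact support. We have $0\notin\mathcal P$, and $(1-\tau_0)\beta\in\mathcal P$ by (8). Apply Theorem 3.1 to this bump, with $\theta-\|u_0\|_*$ in place of $\theta$. It gives $w\in\mathcal W$ with $w\ge w_0$, and $\bar x$ with $g(\bar x)\le R$, satisfying (i).

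If $\Phi(\bar x)\ne a'$, then a small $h$ supported near $\bar x$ satisfies $\{\Phi-h<a'\}=\{\Phi<a'\}$, contrary to (i). So $\Phi(\bar x)=a'$. It follows that $a'\le(f-\mu g)(\bar x)\le b'+\theta$, and hence $\bar x\in G$.

If $\lambda_d(\nabla^2\Phi(\bar x))>0$, then Lemma 3.2(i) applies to a small box centred at $\bar x$, again contrary to (i).

It remains to exclude the cases $\nabla\Phi(\bar x)\ne0$ and $\lambda_{d+1}(\nabla^2\Phi(\bar x))<0$. We use a general position argument of the kind in [10, 15]. In either case there are $\alpha>0$ and $0<r\le1$, with $\bar B(\bar x,3r)\subset G$, having the following property. For every continuous map $\sigma$ from a finite $d$-dimensional polyhedron $K$ to $X$ and every $\eta>0$, there is a continuous field of unit vectors $v:K\to X$ such that

$$\Phi(\sigma(t)+sv(t))\le\Phi(\sigma(t))+\eta-\alpha s^2\quad\text{if }\ \|\sigma(t)-\bar x\|\le2r,\ \ 0\le s\le r. \tag{10}$$

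In the first case, take the constant field $v=-\nabla\Phi(\bar x)/\|\nabla\Phi(\bar x)\|$.

In the second, choose $\alpha$, $r$ and a subspace $W$ of dimension $d+1$ such that $\langle\nabla^2\Phi(y)e,e\rangle\le-2\alpha\|e\|^2$ for $e\in W$ and $y\in\bar B(\bar x,3r)$. The map $P_W\nabla\Phi\circ\sigma:K\to W$ is uniformly within $\eta$ of a continuous map $\ell:K\to W$ without zeros. Indeed, a piecewise linear approximation has nowhere dense image in $W$, and a small translate of it avoids $0$. Taylor's formula gives (10) for $v=-\ell/\|\ell\|$.

Now choose a continuous $h$ with $0\le h\le\alpha r^2/2$, positive at $\bar x$ and zero outside the open ball $B(\bar x,r)$. By (i), some admissible chain $z$ in $\{\Phi-h<a'\}$ has its class outside $V(w)$. Gluing its simplices along equal singular faces represents $z$ by a map $\sigma:K\to X$ as above. Choose $0<\eta<\alpha r^2/2$ so that $\Phi\circ\sigma<a'-\eta$ on the compact set $\{\|\sigma-\bar x\|\ge r\}$.

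Let $\zeta:X\to[0,1]$ be continuous, equal to $1$ on $B(\bar x,r)$ and to $0$ outside $B(\bar x,2r)$. By (10), the map

$$\sigma_1(t)=\sigma(t)+r\,\zeta(\sigma(t))\,v(t)$$

takes its values in $\{\Phi<a'\}$. The linear homotopy from $\sigma$ to $\sigma_1$ moves points only within $G$, so it stays in $U$ and fixes $\partial z$. Thus the class of $z$ belongs to $V(w)$, a contradiction. ∎

The last tool concerns open sets of degenerate points. In finite dimensions, the completeness of the lines below goes back to Hartman and Nirenberg [11]. Here we must also check that the spectral gap cannot close along such a line.

For an open set $O\subset X$, define the open set

$$\Lambda=\{x:\ \nabla f(x)\in O,\ \ a<f(x)-\langle\nabla f(x),x\rangle<b,\ \ \lambda_{d+1}(\nabla^2f(x))>0\}. \tag{11}$$

Let $D$ be the set of $x\in\Lambda$ at which $\nabla^2f(x)$ is not invertible.

**Proposition 3.1.** *Suppose that $D$ is open and nonempty, and let $m\in\{1,\dots,d\}$ be the least nullity of $\nabla^2f$ on $D$. Every point of $D$ with nullity $m$ lies on a line contained in $D$ along which $\nabla f$ is constant.*

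*Proof.* Write $T=\nabla^2f$. Nullity is upper semi-continuous on $\Lambda$, so the set $D_m$ of points of $D$ with nullity $m$ is open. Fix $x_0\in D_m$. Put $X_0=\ker T(x_0)$ and $X_1=X_0^\perp$, and use coordinates $x=x_0+s+y$ with $s\in X_0$, $y\in X_1$. Subscripts $s,y,q$ denote partial derivatives in this proof.

The operator $f_{yy}(x_0)$ is invertible. Hence the equation $f_y(s,y)=q$ has a $C^1$ solution $y=y(s,q)$ for $s$ near $0$ and $q$ near $q_0=f_y(x_0)$, with $y(0,q_0)=0$. Consider the partial Legendre transform

$$\phi(s,q)=f(s,y(s,q))-\langle q,y(s,q)\rangle .$$

It satisfies

$$\phi_q=-y,\qquad \phi_s=f_s,\qquad \phi_{ss}=f_{ss}-f_{sy}f_{yy}^{-1}f_{ys}.$$

The last operator acts on the $m$-dimensional space $X_0$ and has the same nullity as $T$, namely $m$. So it vanishes, and $\phi$ is affine in $s$. Differentiating in $q$, we see that $y(s,q)$ and $y_q(s,q)=f_{yy}^{-1}$ are affine in $s$. Since $y_s(0,q_0)=-f_{yy}^{-1}f_{ys}(x_0)=0$, we get $y(s,q_0)=0$.

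Thus, for small $s\in X_0$,

$$\nabla f(x_0+s)=\nabla f(x_0),\qquad \ker T(x_0+s)=X_0,\qquad (T(x_0+s)|_{X_1})^{-1}\ \text{is affine in }s. \tag{12}$$

The middle relation follows by differentiating the first and comparing dimensions.

Fix a unit vector $e\in X_0$ and put $x_t=x_0+te$. Let $J$ be the component of $0$ in

$$\{t:\ x_t\in D_m,\ \ \nabla f(x_t)=\nabla f(x_0),\ \ \ker T(x_t)=X_0\}.$$

Applying (12) at each $x_t$ shows that $J$ is an open interval on which $(T(x_t)|_{X_1})^{-1}$ is affine.

Suppose that $J$ has a finite endpoint $t^*$. These inverses stay bounded as $t\to t^*$. Hence $T(x_{t^*})$ vanishes on $X_0$ and is invertible on $X_1$. The index is locally constant among invertible self-adjoint operators on $X_1$, so $\lambda_{d+1}(T(x_{t^*}))>0$. Both $\nabla f(x_t)$ and $f(x_t)-\langle\nabla f(x_t),x_t\rangle$ are constant on $\bar J$. Therefore $x_{t^*}\in D_m$ and $t^*\in J$, a contradiction. So $J=\mathbb R$. ∎

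## 4. PROOF OF THE MAIN RESULTS

*Proof of Theorem 2.1.* Take for $(U,U_0)$ the target pair in (1), for a parameter at which that map is nonzero. Then (4) and (5) hold with $k=1$. Apply Theorem 3.2 with $j=1$ and $w_0=\mu g$, and put

$$x=\bar x,\qquad p=\nabla f(\bar x)=\nabla w(\bar x).$$

By (6), $\|p\|<\varepsilon$. By (7),

$$f_p(\bar x)=a'+w(\bar x)-\langle\nabla w(\bar x),\bar x\rangle\in(a,b).$$

Finally, $\nabla^2f=\nabla^2\Phi+\nabla^2w$. So (6) and Theorem 3.2(iii) give

$$\lambda_d(\nabla^2f(\bar x))\le\varepsilon,\qquad \lambda_{d+1}(\nabla^2f(\bar x))\ge\tfrac\mu4\,g(\bar x)^{-3}>0. \qquad ∎$$

These estimates hold at every point supplied by Theorem 3.2, whatever the choice of $(U,U_0)$, $j$ and $w_0$.

*Proof of Theorems 2.2 and 2.3.* For Theorem 2.2 put $d=k=1$. Steps 1 and 2 apply to both theorems.

*Step 1: reduction to finitely many branches.* The sets in question are open, since the $M_j$ are lower semi-continuous. Suppose that density fails. Then, on some nonempty open set $O\subset\Omega$,

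$$M_d<k,\qquad M_0+\dots+M_{d-1}<N. \tag{13}$$

The sum $M_0+\dots+M_d$ attains a finite maximum $n\ge 0$ on $O$. After tilting $f$, we may assume that it does so at $p=0$.

Shrink $O$ around $0$. The inverse function theorem continues the $n$ points counted at $0$ to distinct continuous branches $x_1(p),\dots,x_n(p)$, $p\in O$. They are nondegenerate critical points of $f_p$, with constant indices and with values in $(a,b)$. By maximality, they are the only points counted by $M_0(p)+\dots+M_d(p)$.

Define $\Lambda$ and $D$ by (11). Then

$$\Lambda\setminus D=\bigcup_{i=1}^n\{x\in\Lambda:\ x=x_i(\nabla f(x))\}.$$

This set is relatively closed in $\Lambda$. Hence $D$ is open.

*Step 2: location of the points given by Theorem 3.2.* Let $Z_i$ and $Y_i$ be the negative and positive spectral subspaces of $\nabla^2f(x_i(0))$. Choose corresponding boxes $Q_i$ centred at $x_i(0)$, and then $\varepsilon>0$, so that:

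- on $Q_i$, the quadratic form of $\nabla^2f$ is at most $-2\varepsilon\|\cdot\|^2$ on $Z_i$ and at least $2\varepsilon\|\cdot\|^2$ on $Y_i$;
- $\|p\|<\varepsilon$ implies $p\in O$ and $x_i(p)\in Q_i$ for all $i$.

For Theorem 2.3, take for $(U,U_0)$ a target pair in (1) giving rank at least $k$. For Theorem 2.2, take $(U,U_0)=(X,X\setminus A)$, where $A$ is the sphere in (2). In both cases (4) and (5) hold. Construct $\mathcal W$ with the present $\varepsilon$.

By (6), every $\Phi=f-w$ with $w\in\mathcal W$ is strictly concave in the $Z_i$ variable and strictly convex in the $Y_i$ variable on $Q_i$.

Let $\bar x$ be any point supplied by Theorem 3.2. By the estimates in the proof of Theorem 2.1, $\bar x\in\Lambda$ and $\|\nabla f(\bar x)\|<\varepsilon$. If $\bar x\notin D$, then $\bar x=x_i(\nabla f(\bar x))\in Q_i$ for some $i$. In that case $\dim Z_i<d$ would give $\lambda_d(\nabla^2\Phi(\bar x))>0$, contrary to Theorem 3.2(iii). Therefore

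$$\bar x\in D,\qquad\text{or}\qquad \bar x\in Q_i\ \text{ for some } i \text{ with }\dim Z_i=d. \tag{14}$$

*Step 3: completion for Theorem 2.2.* Apply Theorem 3.2 with $j=1$ and $w_0=\mu g$. We get $w$ and $\bar x$ with $V(w)=0$. Put $\Phi=f-w$ and $S=\{\Phi<a'\}$.

By (13), no branch has index one. So (14) gives $\bar x\in D$. Every point of $D$ has nullity one, because $d=1$. By Proposition 3.1, every point of $D$ lies on a line on which $f$ is affine.

If $\dim X=1$, this already contradicts (2). Otherwise $X\setminus A$ has exactly two path components, the inside and the outside of the sphere. Since $V(w)=0$,

$$\text{no path in }S\text{ joins a point of }L\text{ inside }A\text{ to a point of }L\text{ outside }A. \tag{15}$$

Choose $r>0$ with $\bar B(\bar x,r)\subset D\cap G$. By Theorem 3.2(i), there is an admissible chain in $S\cup B(\bar x,r)$ with nonzero class in $H_1(X,X\setminus A)$. Some path component of its support must contain points of its boundary on both sides of $A$. Thus $S\cup B(\bar x,r)$ contains a path from a point $e\in L$ inside $A$ to a point of $L$ outside $A$.

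By (15), this path meets $B(\bar x,r)$. Its starting point $e$ is not in $\bar B(\bar x,r)$, because $L\cap G=\emptyset$. Let $y$ be its first point in the closed ball. Then $y\in D$, and the part of the path from $e$ to $y$ lies in $S$.

Take a line through $y$ on which $f$ is affine. By (6), $\Phi$ is strictly concave on this line. Along one of the two rays from $y$, it therefore decreases and tends to $-\infty$. That ray lies in $S$. Since $w-\mu g$ is bounded, its distant points belong to $L$, and they lie outside $A$. Following the path from $e$ to $y$ and then this ray contradicts (15). Theorem 2.2 is proved.

*Step 4: completion for Theorem 2.3.* Hypothesis (ii) and Proposition 3.1 give $D=\emptyset$. We construct $w_j$, $\bar x_j$ and $h_j$ successively for $j=1,\dots,k$.

Apply Theorem 3.2 with the integer $j$, starting from $\mu g$ if $j=1$ and from $w_{j-1}+h_{j-1}$ otherwise. It gives $w_j$ and $\bar x_j$ with $\dim V(w_j)\le j-1$. By (14), $\bar x_j\in Q_{i(j)}$ for some $i(j)$ with $\dim Z_{i(j)}=d$.

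Take a box centred at $\bar x_j$, for the same decomposition, contained in $Q_{i(j)}\cap G\cap\{g<2R\}$. Choose $h_j\in\mathcal B$ supported in this box, with $h_j(\bar x_j)>0$, and so small that $w_j+h_j\in\mathcal W$. By Lemma 3.2(ii), $\dim V(w_j+h_j)\le j$. So the construction can continue.

We claim that $i(1),\dots,i(k)$ are distinct. Suppose that $i(j)=i(l)=i$ with $j<l$. Put $\Phi_j=f-w_j$ and $\Phi_l=f-w_l$, so that $\Phi_l\le\Phi_j-h_j$. Let $x^*\in Q_i$ have the $Z_i$ coordinate of $\bar x_l$ and the $Y_i$ coordinate of $\bar x_j$. Then

$$a'=\Phi_l(\bar x_l)\le\Phi_l(x^*)\le\Phi_j(x^*)-h_j(x^*)<a' .$$

The first inequality follows from convexity in $Y_i$ and $\nabla\Phi_l(\bar x_l)=0$. The last follows from strict concavity in $Z_i$ and $\nabla\Phi_j(\bar x_j)=0$ if $x^*\ne\bar x_j$, and from $h_j(\bar x_j)>0$ if $x^*=\bar x_j$. This contradiction proves the claim.

Hence at least $k$ branches have index $d$, contrary to (13). Theorem 2.3 is proved. ∎

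*Proof of Corollary 2.1.* The sets $\Omega_{d,k}=\{p:\mathfrak b_d(f_p)\ge k\}$ are open. Indeed, suppose that $k$ relative cycles for $f_p$ have independent images in (1) for some $\mu$. By compactness, they remain relative cycles for $f_{p'}$ when $p'$ is near $p$. If also $\|p'-p\|\le\mu/2$, then $f_{p'}-\frac\mu2g\ge f_p-\mu g$. So their images for $f_{p'}$ and $\mu/2$ are still independent.

By Theorem 2.3, for each $d,k,N$ the set

$$\big(X\setminus\overline{\Omega}_{d,k}\big)\ \cup\ \{p\in\Omega_{d,k}:\ M_d(p)\ge k\ \text{ or }\ M_0(p)+\dots+M_{d-1}(p)\ge N\}$$

is open and dense in $X$. The intersection of these countably many sets is a dense $G_\delta$, and its points satisfy the stated alternative. The inequality between the sums follows from the alternative. ∎
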